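# Sample Reweighting Matches an Oracle on a Thinned Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel sample reweighting (MAPLE; Zhou et al., 2022) rests on an identifiability theorem: given infinitely many samples, a linear model, the squared loss and a positive density, some weight function produces the optimal debiased predictor. We prove a finite-sample theorem that is restricted to neither linear models nor the squared loss. Retain each training input $x$ independently with an explicit probability $a(x)$, and give the retained inputs to an oracle. For every out-of-distribution (OOD) risk, the best reweighting of the noisy, biased training set is stochastically at least as good as this oracle. For kernel models and wide two-layer ReLU networks, the oracle may interpolate the *noiseless* values of the debiased predictor. In classification with an arbitrary training algorithm, it may choose all the labels. For every data distribution, $a$ is the largest retention probability for which this comparison holds. We also prove exact identification from finitely many samples, including for nonconvex models, and an optimal $1/n$ rate that does not depend on the model size.

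## 1. Introduction

A model trained by empirical risk minimization (ERM) may rely on features whose correlation with the label disappears at test time. One remedy is to keep the training procedure and change the weights of the samples. MAPLE (Zhou et al., 2022) learns the weights by bilevel optimization. Its inner loop runs weighted ERM, and its outer loop scores the result with an OOD risk. The method can succeed only if good weights exist.

Zhou et al. prove that they exist for linear least squares on the whole population. The method, however, is run on finite training sets with overparameterized models. Their second theorem compares the learned weights with the best member of a finite list, but it does not say how good that member is. It remains to determine what weights on $n$ samples can achieve.

We answer this by comparison with an oracle. A weight can rescale the gradient of a sample but cannot reverse it. Reweighting therefore reproduces the oracle's solution whenever the residuals have the right signs. These signs are unlikely to occur on any fixed large subset, and the required signs change when the subset changes. We show that a search over subsets overcomes both difficulties, at a price that we determine exactly.

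We make the following contributions.

- **An optimal comparison theorem (Theorem 4.5).** Reweighting $n$ samples dominates an oracle that receives $n\,\mathbb E[a(x)]$ samples on average. This holds for every sample size, sparsity budget and OOD risk, and the function $a$ cannot be increased.
- **Exact identification (Theorems 4.8 and 4.9).** In least squares, whenever a population weight identifies the debiased predictor, weights on at most $2d$ training samples identify it exactly, with exponentially small failure probability. Exact identification also holds for global minimizers of regular nonconvex models.
- **Rates free of the model size (Theorem 4.10).** If $a\ge\alpha$, the best weights reach squared error $B^2/(\alpha(n+1))$ for a target of norm $B$, in any dimension. A lower bound matches this up to a constant.

Like the theorem they strengthen, these results concern the optimum of the bilevel problem. We do not prove that a gradient method finds it, and we report no experiments.

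## 2. Related Work

**Reweighting.** Weights that make features independent of each other, or nuisances independent of the label, are analyzed by Xu et al. (2022) and Puli et al. (2022). Holstege et al. (2024) trade the bias of group weights against their variance. Those analyses start from a weight function, and the weighted fit retains sampling noise. Per-sample weights can cancel that noise. Driss et al. (2026) show benefits of optimized weights in stylized minimum-norm regression. Limits of reweighting appear in Byrd and Lipton (2019), Sagawa et al. (2020) and Chen and Feng (2026). We know of no earlier comparison between optimal reweighting and noiseless or relabeled training that holds for all distributions.

**Bilevel Optimization.** Bao et al. (2021) and Nguyen and Nguyen (2026) study generalization of the outer loop, and Ivanova and Ablin (2023) study its optimization. We study the set of models that the inner loop can produce.

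**Teaching and Data Selection.** Liu and Zhu (2016) design training examples from the optimality conditions of the learner. We use these conditions in the same way, but cannot design the examples. Ma et al. (2018) prove that trimming an i.i.d. sample accelerates two one-dimensional learners. Hanneke et al. (2025) use Steinitz's theorem to reproduce a full-sample least squares fit with $2d$ weighted examples, and we borrow that step.

**Random Cones and Percolation.** Wendel (1962) and Hayakawa et al. (2023) estimate the probability that a random convex hull contains a given point. The recursion behind Theorem 4.8 is essentially Proposition 10 of the latter paper. Theorem 4.5 instead concerns arbitrary target sets in any dimension. Its combinatorial step is the coupling of McDiarmid (1980), a relative of Rogers' sieving theorem (Halberstam and Roth, 1966). The reduction of reweighting to that step, and its optimality, are our contribution.

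## 3. Preliminaries

**Notations.** The training samples $\xi_i=(x_i,y_i)$, $i\in[n]$, are i.i.d. with law $\mathbb P$ on a standard Borel space $\mathcal X\times\mathcal Y$. The parameter set $\Theta$ is a closed subset of a separable Hilbert space. The model $f(x;\theta)\in\mathbb R$ and the regularizer $\Omega(\theta)$ are continuous in $\theta$. The loss $\ell(t,y)\ge0$ is convex and differentiable in $t$, with derivative $\ell'$. All given maps are Borel, so the events below are analytic or complements of analytic sets, and hence measurable after completion. We write $U\preceq V$ if $\Pr(U<t)\ge\Pr(V<t)$ for all $t$. We write $\Pi_C$ for the projection onto $C$.

Let $\bar f$ be the debiased predictor. Our proofs allow any fixed target. Its *residual* is
$$r=-\ell'(\bar f(x),y).$$
For the squared loss $\frac12(t-y)^2$, this is $y-\bar f(x)$.

### 3.1. MAPLE

For weights $w\in[0,\infty)^n$, the inner loop minimizes
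$$\mathcal L(\theta;w)=\sum_{i=1}^n w_i\,\ell(f(x_i;\theta),y_i)+\Omega(\theta).\tag{1}$$
MAPLE does not normalize the weights, so they absorb the factor $1/n$ and the weight decay coefficient.

Let $\mathcal M_K$ be the set of all minimizers of (1), as $w$ ranges over vectors with at most $K$ nonzero entries. Put $\mathcal M=\mathcal M_n$. With outer risk $\mathcal R$, the value of MAPLE is $\inf_{\mathcal M_K}\mathcal R$. Ties in the inner loop are thus resolved in favor of the outer loop. This convention plays no role for kernel models or in Sections 4.3 and 4.4, where the relevant minimizers are unique.

### 3.2. Known Guarantees

Let $x\in\mathbb R^d$ be an invertible linear image of core features $z_c$ and spurious features $z_s$. Let $\bar\theta$ be the least squares predictor that uses only $z_c$. The identifiability theorem of Zhou et al. (2022, Theorem 4.5) assumes that $(z_c,z_s,y)$ has a strictly positive density. It gives a weight function whose population least squares solution is $\bar\theta$. Population MAPLE then returns $\bar\theta$, provided that $\bar\theta$ uniquely minimizes $\mathcal R$.

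Their proof also uses finite, nonsingular second moments and a centering condition such as $\mathbb E z_s=0$. We count these among their hypotheses. Some such condition is needed. If $z_c\in\{\pm1\}$ and $z_s,y\in\{1,2\}$ are independent and uniform, then $\bar\theta=0$. Yet $\mathbb E[w\,y z_s]>0$ for every weight function $w$, so the normal equations fail at $\bar\theta$.

## 4. Model Agnostic Identifiability

We first define the oracles and state the comparison theorem. We then turn to exact identification and to rates.

### 4.1. Oracle Formulation

Ridge regression illustrates the idea. The minimum-norm interpolant of the noiseless values $\bar f(x_i)$, $i\in S$, has the form $\theta=\sum_{i\in S}c_ix_i$. Weighted ridge regression on the noisy labels solves
$$\theta=\sum_i w_i(y_i-\theta^\top x_i)x_i .$$
The two agree when $w_i=c_i/r_i$ on $S$ and $w_i=0$ elsewhere. The size of the noise is irrelevant, but $r_i$ must have the sign of $c_i$. Discarding the mismatched samples does not settle the matter, because it changes $c$.

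The following definition extends the coefficients $c_i$ to general models.

**Definition 4.1.** A parameter $\theta$ is *certified on* $S\subseteq[n]$ if, for some $c\in\mathbb R^S$, it minimizes
$$\theta'\mapsto\Omega(\theta')-\sum_{i\in S}c_if(x_i;\theta').\tag{2}$$

A certified parameter has the least $\Omega$ among all parameters with the same outputs on $S$. The converse holds for the models in Corollaries 4.6 and 4.7.

**Definition 4.2.** An oracle consists of a set $\mathcal O(S)$ of models available from the inputs $(x_i)_{i\in S}$, together with a retention probability $a(x)$. We consider three oracles.

**(A) Noiseless oracle.** The set $\mathcal O(S)$ consists of the parameters certified on $S$ that satisfy $f(x_i;\theta)=\bar f(x_i)$ for all $i\in S$. Here
$$a(x)=\min\{\mathbb P(r>0\mid x),\ \mathbb P(r<0\mid x)\}.$$

**(B) Free-objective oracle.** Here $\mathcal Y=\{\pm1\}$ and $\ell(t,y)=\log(1+e^{-yt})$. The set $\mathcal O(S)$ consists of all parameters certified on $S$, and $a(x)=\min_y\mathbb P(y\mid x)$.

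**(C) Relabeling oracle.** Here $\mathcal Y$ is finite. The inner loop is any algorithm $\mathsf A$, possibly set-valued, with Borel graph. It receives the triples $(x_i,y_i,w_i)$ with $w_i>0$, and $\mathcal M_K$ denotes its possible outputs from at most $K$ training samples. The set $\mathcal O(S)$ consists of its outputs on $(x_i,y_i',w_i)_{i\in S}$, over all labels $y'\in\mathcal Y^S$ and all positive weights. Again $a(x)=\min_y\mathbb P(y\mid x)$.

Given the inputs, the *thinned set* $T$ contains each $i$ independently with probability $a(x_i)$. We put
$$\mathcal O_K(T)=\bigcup_{S\subseteq T,\ |S|\le K}\mathcal O(S).$$

In binary classification, $\mathbb E[a(x)]$ is the Bayes error of the training distribution. In (C), the algorithm may be stochastic gradient descent on a multiclass deep network with a fixed seed. The oracle chooses its labels after seeing $T$, so rejection sampling toward a fixed labeling rule does not simulate it.

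### 4.2. Theoretical Analysis on General Models

#### 4.2.1. Population Level Properties

**Assumption 4.3 (Two-sided residuals).** The function $a$ of oracle (A) is positive almost surely.

Strict positivity of the density implies this assumption for the logistic loss, and for the squared loss with $\mathcal Y=\mathbb R$. The assumption itself requires no overlap between core and spurious features, and no centering.

**Proposition 4.4.** *Suppose that Assumption 4.3 holds and that $\ell$ is strictly convex. There is a bounded weight function $w\ge0$ with $\mathbb Ew=1$ such that $\bar f$ is the almost surely unique minimizer of $\mathbb E[w\,\ell(g(x),y)]$ over all measurable $g$.*

Thus one weight function serves every model that contains $\bar f$. This elementary fact is the starting point for Theorem 4.9.

#### 4.2.2. Finite Sample

**Theorem 4.5 (Main theorem).** *The following hold for each of the three oracles.*

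*(i) For all $n,K\ge1$ and every Borel set $\mathcal G\subseteq\Theta$,*
$$\Pr(\mathcal M_K\cap\mathcal G\ne\emptyset)\ \ge\ \Pr(\mathcal O_K(T)\cap\mathcal G\ne\emptyset).\tag{3}$$
*This also holds conditionally on the inputs. Consequently, every Borel risk $\mathcal R$ satisfies*
$$\inf_{\mathcal M_K}\mathcal R\ \preceq\ \inf_{\mathcal O_K(T)}\mathcal R.$$

*(ii) The retention probability is optimal for every distribution. Fix $\mathbb P$, and in case (A) also fix $\ell$ and $\bar f$. Let $b:\mathcal X\to[0,1]$ exceed $a$ with positive probability. There are a one-parameter learner and a set $\mathcal G$ for which (3) fails for all $n,K\ge1$ when $T$ is drawn with $b$ in place of $a$.*

*(iii) In cases (A) and (B), suppose that $\Theta$ is the whole space and that $f$ and $\Omega$ are continuously differentiable in $\theta$. Then (i) also holds with stationary points in place of minimizers in both (1) and (2).*

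No dimension, noise magnitude or moment condition enters (3). For kernel models the theorem gives bounds on both sides.

**Corollary 4.6 (Kernel models).** *Let $\Theta$ be a Hilbert space, $f(x;\theta)=\langle\theta,\phi(x)\rangle$, $\Omega=\frac12\|\theta\|^2$ and $\bar f=f(\cdot;\bar\theta)$. Put $V_k=\operatorname{span}\{\phi(x_1),\dots,\phi(x_k)\}$. In (a) and (b), assume $a\ge\alpha$, and let $N\sim\mathrm{Bin}(n,\alpha)$ be independent of the data.*

*(a) For every loss and risk, $\inf_{\mathcal M}\mathcal R\preceq\mathcal R(\Pi_{V_N}\bar\theta)$. Moreover,*
$$\operatorname{dist}(\bar\theta,V_n)\le\operatorname{dist}(\bar\theta,\mathcal M)\preceq\operatorname{dist}(\bar\theta,V_N).$$

*(b) For the logistic loss and every risk,*
$$\inf_{V_n}\mathcal R\le\inf_{\mathcal M}\mathcal R\preceq\inf_{V_N}\mathcal R.$$

*(c) If $\Theta=\mathbb R^d$ and $d$ independent feature vectors are almost surely linearly independent, then*
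$$\Pr(\bar\theta\in\mathcal M_d)\ge\Pr\big(\mathrm{Bin}(n,\mathbb E[a(x)])\ge d\big).$$

By (a), the parameter error of optimal reweighting lies between those of noiseless interpolation from $n$ samples and from about $\alpha n$ samples. This is true of each distribution separately.

**Corollary 4.7 (Wide networks).** *Let $m>K$, and consider either of these models:*

- *$f(x;\theta)=\sum_{j=1}^m b_j(v_j^\top x)_+$ with $\Omega=\frac12\|\theta\|^2$;*
- *$f(x;\theta)=\sum_{j=1}^m b_j\,g(x;v_j)$ with $\Omega=\sum_j|b_j|$, where $g$ is any network, continuous in a parameter that ranges over a compact set.*

*For $|S|\le K$, oracle (A) contains every minimum-$\Omega$ interpolant of $\bar f$ on $S$. Oracle (B) contains every global minimizer of*
$$\Psi\big((f(x_i;\theta))_{i\in S}\big)+\Omega(\theta),\tag{4}$$
*for every function $\Psi$.*

The objectives (4) include GroupDRO, CVaR and REx, with any labels and any group annotations. In binary classification, weighted ERM therefore dominates all of these objectives run on the thinned set. For smooth networks of any architecture, part (iii) of the theorem gives the same conclusion for stationary points and differentiable $\Psi$, by taking $c=-\nabla\Psi$.

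For global minimizers, the certificate in (A) cannot simply be dropped. Let $\mathcal X$ be a large finite set, let $y=\pm1$ be a fair coin, and use the squared loss. Let the model consist of $\bar f=0$, with $\Omega=1$, and of all sign functions, with $\Omega=0$. One noiseless value identifies $\bar f$. If the inputs are distinct, however, no weights produce it.

### 4.3. Exact Identification by Sparse Weights

In this section $\Omega=0$. We say that a weight vector or weight function *identifies* $\bar\theta$ if $\bar\theta$ is the unique global minimizer of the weighted loss. If $\bar\theta$ also uniquely minimizes $\mathcal R$, then MAPLE returns exactly $\bar\theta$.

**Theorem 4.8 (Linear case).** *For least squares in $\mathbb R^d$, any $\mathbb P$ and any $\bar\theta$, the following are equivalent.*

1. *A weight function $w\ge0$ with $\mathbb E[w(\|x\|^2+y^2)]<\infty$ identifies $\bar\theta$ on the population.*
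2. *For some $n$, with positive probability, a weight vector identifies $\bar\theta$ on the training set.*
3. *There is $\tau>0$ such that, for all $n>d/\tau$, a weight vector with at most $2d$ nonzero entries identifies $\bar\theta$ with probability at least*
$$1-2\exp\big(-(\sqrt{n\tau}-\sqrt d)^2\big).$$

*If these hold and $\mathbb P(r=0)=0$, one can take $\tau=\inf_{u\ne0}\mathbb P(r\,u^\top x>0)$.*

The identifiability theorem of Zhou et al. concludes with statement 1. Statement 3 therefore holds under their hypotheses.

**Theorem 4.9 (Nonconvex case).** *Let $\Theta\subset\mathbb R^d$ be compact, with $\bar\theta$ in its interior, and let $\bar f=f(\cdot;\bar\theta)$. Let $f(x;\cdot)$ be $C^2$ on a neighborhood of $\Theta$, and let $\ell(\cdot,y)$ be $C^2$ with $\ell''>0$. Suppose that Assumption 4.3 holds and that*
$$\mathbb P\big(f(x;\theta)\ne\bar f(x)\big)>0\quad(\theta\ne\bar\theta),\qquad \mathbb P\big(u^\top\nabla f(x;\bar\theta)\ne0\big)>0\quad(u\ne0).$$
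*Then there is an integer $m$ such that, for every $n$, a weight vector with at most $m$ nonzero entries identifies $\bar\theta$ with probability at least $1-2^{-\lfloor n/m\rfloor}$.*

### 4.4. Rates Independent of the Model Size

Let $\Theta$ be a Hilbert space, $\Omega=\frac12\|\theta\|^2$ and $\|\bar\theta\|\le B$. Put $\mathcal M^B=\{\theta\in\mathcal M:\|\theta\|\le B\}$.

**Theorem 4.10.** *(a) For a kernel model with $\|\phi\|\le1$ and $\bar f=f(\cdot;\bar\theta)$,*
$$\mathbb E\inf_{\theta\in\mathcal M^B}\mathbb E_x\big[a(x)(f(x;\theta)-\bar f(x))^2\big]\le\frac{B^2}{n+1}.$$

*(b) For every $n$ and $\alpha\in(0,\frac12]$, there is such a problem with the squared loss and $a\equiv\alpha$ in which*
$$\mathbb E\inf_{\theta\in\mathcal M}\mathbb E_x\big[(f(x;\theta)-\bar f(x))^2\big]\ge\frac{B^2}{e\lceil\alpha(n+1)\rceil}.$$

*(c) Replace $\ell(f(x;\theta),y)$ in (1) by any loss $h(\theta;\xi)$ that is convex and $1$-Lipschitz in $\theta$. For every $\mathbb P$,*
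$$\mathbb E\inf_{\theta\in\mathcal M^B}\mathbb E_\xi\big[(h(\theta;\xi)-h(\bar\theta;\xi))_+^2\big]\le\frac{B^2}{n+1}.$$

Part (c) covers multiclass losses. It also covers deterministic labels, for which $a=0$. Combined with a standard validation bound, it gives a guarantee in which both datasets are finite.

**Corollary 4.11.** *Consider a kernel model with $\|\phi\|\le1$. Let $\ell$ be $1$-Lipschitz in $t$, and at most $M$ for $|t|\le B$. Let $\mathcal R$ be the CVaR of the loss at level $\beta$. Suppose that $\hat\theta$ minimizes, over $\mathcal M^B$ and up to $\epsilon$, the empirical CVaR on $n_v$ independent validation samples. Then*
$$\mathbb E\,\mathcal R(\hat\theta)\le\mathcal R(\bar\theta)+\frac{B}{\sqrt{\beta(n+1)}}+\frac{2(B+M)}{\beta\sqrt{n_v}}+\epsilon.$$

The finite-sample bound of Zhou et al. compares with the best of finitely many weight functions. Here the weights range over a continuum, and the comparator is $\bar\theta$ itself.

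## 5. Conclusion

Identifiability by reweighting requires neither infinite data nor a linear model. A reweighted training set is at least as useful as a thinned set in the hands of an oracle, and we have determined the optimal thinning for every distribution. Regular models are identified exactly. For kernel models, the optimal worst-case rate does not depend on the dimension.

---

# Supplementary Materials

The proofs are arranged as follows.

1. Section A proves Proposition 4.4.
2. Section B proves Theorem 4.5.
3. Section C proves Corollaries 4.6 and 4.7.
4. Sections D and E prove Theorems 4.8 and 4.9.
5. Section F proves Theorem 4.10 and Corollary 4.11.
6. Section G lists open questions.

## A. Proof of Proposition 4.4

Take any finite measurable function $D(\xi)\ge|r|+\ell(\bar f(x),y)$. Define
$$m_\pm(x)=\mathbb E\Big[\frac{(\pm r)_+}{1+D}\,\Big|\,x\Big],\qquad w=\frac{m_-(x)\mathbf 1_{r>0}+m_+(x)\mathbf 1_{r<0}}{1+D}.\tag{5}$$
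Assumption 4.3 gives $0<m_\pm\le1$ almost surely. Hence $w\le1$, $wD\le1$ and $\mathbb P(w>0\mid x)>0$. Also,
$$\mathbb E[wr\mid x]=m_-m_+-m_+m_-=0.$$

For $t\ne\bar f(x)$, strict convexity gives
$$\ell(t,y)>\ell(\bar f(x),y)-r\,(t-\bar f(x)).$$
Multiply by $w$ and condition on $x$. This shows that $\bar f(x)$ uniquely minimizes $t\mapsto\mathbb E[w\ell(t,y)\mid x]$. The minimum is at most $1$, so integrating over $x$ proves the claim. Finally, divide $w$ by $\mathbb Ew$. ∎

## B. Proof of Theorem 4.5

We use the following form of McDiarmid's coupling.

**Lemma B.1.** *Let $\Sigma$ be a finite set. Let $s_1,\dots,s_n$ be independent random variables with $\Pr(s_i=\sigma)\ge a_i$ for every $\sigma\in\Sigma$. Let $T$ contain each $i$ independently with probability $a_i$. Let $\mathcal A$ be a family of subsets of $[n]$, and fix a pattern $\sigma^S\in\Sigma^S$ for each $S\in\mathcal A$. Then*
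$$\Pr(\exists S\in\mathcal A:\ s|_S=\sigma^S)\ge\Pr(\exists S\in\mathcal A:\ S\subseteq T).$$

*Proof.* Take $T$ independent of $s$. Let $E_j$ be the event that some $S\in\mathcal A$ satisfies both of the following:

- $s_i=\sigma_i^S$ for all $i\in S$ with $i\le j$;
- $i\in T$ for all $i\in S$ with $i>j$.

We must show that $\Pr(E_n)\ge\Pr(E_0)$.

The events $E_{j-1}$ and $E_j$ impose the same requirements at all indices other than $j$. Condition on the variables at those indices, and call $S$ *alive* if it meets those requirements. There are three cases.

- If no set is alive, both events fail.
- If some alive set omits $j$, both events hold.
- Otherwise $E_{j-1}$ has conditional probability $a_j$. For any alive $S$, the event $E_j$ contains $\{s_j=\sigma_j^S\}$. Its conditional probability is therefore at least $a_j$.

Thus $\Pr(E_j)\ge\Pr(E_{j-1})$ for every $j$. ∎

**Part (i), oracles (A) and (B).** Fix the inputs, so that the labels are independent. Put $s_i=\operatorname{sign}(r_i)$ in case (A) and $s_i=y_i$ in case (B). In both cases, $s_i$ takes each of the values $\pm1$ with probability at least $a(x_i)$.

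Let $\mathcal A$ consist of the sets $S$ with $|S|\le K$ for which some $\theta^S\in\mathcal O(S)\cap\mathcal G$ has a certificate $c^S$ with no zero entry. Fix one such pair for each $S\in\mathcal A$, and put $\sigma^S=\operatorname{sign}(c^S)$. These choices do not involve the labels.

Deleting the indices at which a certificate vanishes leaves (2) unchanged. Hence $\mathcal O_K(T)$ meets $\mathcal G$ if and only if $T$ contains a member of $\mathcal A$. By Lemma B.1, it suffices to show that $s|_S=\sigma^S$ implies $\theta^S\in\mathcal M_K$.

For $i\in S$, put
$$\rho_i=-\ell'(f(x_i;\theta^S),y_i).$$
In case (A), $\rho_i=r_i$, because $\theta^S$ interpolates $\bar f$ on $S$. In case (B), $\rho_i$ has the sign of $y_i$, whatever the fitted value. So $\operatorname{sign}(\rho_i)=s_i=\operatorname{sign}(c_i^S)$ in both cases.

Set $w_i=c_i^S/\rho_i>0$ on $S$, and $w_i=0$ elsewhere. By convexity of $\ell$ in its first argument, every $\theta$ satisfies
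$$\mathcal L(\theta;w)-\mathcal L(\theta^S;w)\ge\Omega(\theta)-\Omega(\theta^S)-\sum_{i\in S}c_i^S\big(f(x_i;\theta)-f(x_i;\theta^S)\big).$$
The right side is nonnegative because $\theta^S$ minimizes (2). Therefore $\theta^S\in\mathcal M_K$.

**Part (i), oracle (C).** Fix the inputs, and put $s_i=y_i$ and $\Sigma=\mathcal Y$. Let $\mathcal A$ consist of the sets $S$ with $|S|\le K$ for which $\mathcal O(S)$ meets $\mathcal G$. For each such $S$, fix labels $\sigma^S$ and weights $w^S$ that produce a point of $\mathcal G$. If $s|_S=\sigma^S$, the weights $w^S$ give $\mathsf A$ exactly the same input on the true training set. Lemma B.1 applies again.

In all three cases, integrating over the inputs gives (3). Taking $\mathcal G=\{\mathcal R<t\}$ gives the statement about risks.

**Part (ii).** Consider case (A), and put $p_\sigma(x)=\mathbb P(\sigma r>0\mid x)$. For some $\sigma\in\{\pm1\}$, the set $A=\{x:b(x)>p_\sigma(x)\}$ has positive probability. Take
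$$\Theta=\mathbb R,\qquad f(x;\theta)=\bar f(x)+\sigma(\theta-1)\mathbf 1_A(x),\qquad\Omega(\theta)=\tfrac12\theta^2,\qquad\mathcal G=\{1\}.$$
If $x_i\in A$, then $1\in\mathcal O(\{i\})$, with certificate $c_i=\sigma$.

If $1\in\mathcal M_K$, stationarity of (1) gives $1=\sum_iw_i\sigma r_i\mathbf 1_A(x_i)$. Some sample must then have $x_i\in A$ and $\sigma r_i>0$. Therefore
$$\Pr(1\in\mathcal M_K)\le1-\big(1-\mathbb E[p_\sigma\mathbf 1_A]\big)^n<1-\big(1-\mathbb E[b\mathbf 1_A]\big)^n\le\Pr(1\in\mathcal O_K(T)).$$

For case (B), apply this construction to the logistic loss with $\bar f=0$. Oracles (A) and (B) then have the same $a$, and (B) contains (A).

For case (C), put $p_\sigma(x)=\mathbb P(y=\sigma\mid x)$, and choose $\sigma\in\mathcal Y$ and $A$ in the same way. Let $\mathsf A$ output $\sum_iw_i\mathbf 1[x_i\in A,\ y_i=\sigma]$. The same chain of inequalities holds.

**Part (iii).** Repeat the proof of (i) with stationary certificates. The same weights give
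$$\nabla\mathcal L(\theta^S;w)=\nabla\Omega(\theta^S)-\sum_{i\in S}c_i^S\nabla f(x_i;\theta^S)=0.\qquad∎$$

## C. Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6.** The minimizer of (2) is $\sum_{i\in S}c_i\phi(x_i)$. Hence the parameters certified on $S$ form the space $V_S=\operatorname{span}\{\phi(x_i):i\in S\}$. Oracle (B) has $\mathcal O(S)=V_S$, and oracle (A) has $\mathcal O(S)=\{\Pi_{V_S}\bar\theta\}$.

Lowering the retention probability to $\alpha$ only shrinks $\mathcal O_n(T)$. The retained inputs then form an i.i.d. sample of size $N$, so Theorem 4.5 gives the upper bounds in (a) and (b). Stationarity of (1) gives $\mathcal M\subseteq V_n$, which proves the lower bounds.

For (c), note that $|T|\sim\mathrm{Bin}(n,\mathbb E[a(x)])$. Almost surely, every $S$ of size $d$ has $V_S=\mathbb R^d$. Apply (3) with $K=d$ and $\mathcal G=\{\bar\theta\}$. ∎

**Corollary 4.7.** We use the convex representation of wide networks (Rosset et al., 2007; Bach, 2017). Put $F(\theta)=(f(x_i;\theta))_{i\in S}$. Each parameter $\theta$ named in the corollary has the least $\Omega$ among those with output $F(\theta)$. We show that every such $\theta$ is certified.

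Let $U$ be the compact parameter set of $g$. In the ReLU case, take $g(x;v)=(v^\top x)_+$ and let $U$ be the unit ball. The set
$$Q=\operatorname{conv}\{\pm(g(x_i;v))_{i\in S}:v\in U\}$$
is compact, convex and symmetric. Its gauge $\gamma$ is therefore a norm on $\operatorname{span}Q$.

The triangle inequality gives $\gamma(F(\theta'))\le\Omega(\theta')$ for all $\theta'$. For ReLU networks this uses $|b|\|v\|\le\frac12(b^2+\|v\|^2)$.

Conversely, by Carathéodory's theorem, each $t\in\operatorname{span}Q$ is a sum of at most $|S|+1\le m$ terms $b_j(g(x_i;v_j))_{i\in S}$ with $v_j\in U$ and $\sum_j|b_j|=\gamma(t)$. A ReLU term is realized at cost at most $|b_j|$ by the weights $\operatorname{sign}(b_j)\sqrt{|b_j|}$ and $\sqrt{|b_j|}\,v_j$. Minimality of $\theta$ now gives $\Omega(\theta)=\gamma(F(\theta))$.

Let $c$ be a subgradient of $\gamma$ at $F(\theta)$. For every $\theta'$,
$$\Omega(\theta')-c^\top F(\theta')\ge\gamma(F(\theta'))-c^\top F(\theta')\ge\gamma(F(\theta))-c^\top F(\theta)=\Omega(\theta)-c^\top F(\theta).\qquad∎$$

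## D. Proof of Theorem 4.8

A weight vector identifies $\bar\theta$ if and only if
$$\sum_iw_ir_ix_i=0\quad\text{and}\quad\sum_iw_ix_ix_i^\top\text{ is positive definite}.\tag{6}$$
The population criterion is the same, with expectations in place of sums. Clearly statement 3 implies statement 2.

**Statement 2 implies statement 1.** For large $M$, the following event $E$ has positive probability: all samples have norm at most $M$, and (6) has a nonnegative solution. The Jankov–von Neumann theorem gives a universally measurable selection from the nonempty sections of a Borel set (Kechris, 1995, Theorem 18.1). We may therefore choose a solution measurably on $E$, with $\sum_iw_i=1$.

Define the measure
$$\mu(A)=\mathbb E\Big[\mathbf 1_E\sum_iw_i\mathbf 1_A(\xi_i)\Big].$$
It has bounded support and satisfies $\mu\le n\mathbb P$. By (6), $\int rx\,d\mu=0$ and $\int xx^\top d\mu$ is positive definite. The normalized density $d\mu/d\mathbb P$ is the required weight function.

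**Statement 1 implies statement 3.** Let $A=\{w>0\}$. Let $L$ be the smallest subspace that contains $rx$ almost surely on $A$. Define the cones
$$C(\xi)=\begin{cases}\{u:r\,u^\top x\le0\},&\xi\in A,\ r\ne0,\\ \{u:(\Pi_{L^\perp}u)^\top x=0\},&\xi\in A,\ r=0,\\ \mathbb R^d,&\xi\notin A.\end{cases}$$
Put $C_k=\bigcap_{i\le k}C(\xi_i)$ and $\nu(u)=\mathbb P(u\notin C(\xi))$.

*Step 1: $\tau:=\inf_{u\ne0}\nu(u)$ is positive.* If $u\notin L^\perp$, minimality of $L$ shows that $r\,u^\top x$ is not almost surely zero on $A$. Its weighted mean is zero, so $\nu(u)>0$.

If $0\ne u\in L^\perp$, then $u^\top x=0$ almost surely on $A\cap\{r\ne0\}$. Since $\mathbb E[w(u^\top x)^2]>0$, we have $u^\top x\neq0$ with positive probability on $A\cap\{r=0\}$. Again $\nu(u)>0$.

The function $\nu$ is invariant under positive scaling, and it is lower semicontinuous by Fatou's lemma. It therefore attains a positive minimum on the unit sphere.

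*Step 2: if $C_n=\{0\}$, sparse weights exist almost surely.* The vectors $r_ix_i$ with $\xi_i\in A$ lie in $L$ and positively span it. Otherwise some nonzero $u\in L$ has nonpositive inner product with all of them, and this $u$ lies in $C_n$.

Steinitz's theorem states that a finite set that positively spans $L$ has a subset of at most $2\dim L$ vectors that does so. Write the negative of the sum of these vectors as a nonnegative combination of them. This gives strictly positive weights on the subset with $\sum_iw_ir_ix_i=0$.

Next, the vectors $\Pi_{L^\perp}x_i$ with $\xi_i\in A$ and $r_i=0$ span $L^\perp$. Otherwise some nonzero $u\in L^\perp$ is orthogonal to all of them, and this $u$ lies in $C_n$. Give weight $1$ to $d-\dim L$ of these samples whose projections form a basis. Then (6) holds with at most $2d$ nonzero weights.

*Step 3: the probability that $C_n\ne\{0\}$.* We derive the recursion of Hayakawa et al. (2023) by the exchangeability argument of Gärtner and Welzl (2001). Fix $v\in\mathbb R^d$, and put $u_k=\Pi_{C_k}v$ and $q_k=\Pr(u_k\ne0)$.

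The vector $v-u_k$ is a nonnegative combination of normals of active constraints. By Carathéodory's theorem for cones, at most $d$ normals suffice. Removing a sample that supplies none of them leaves the projection unchanged. Exchangeability therefore gives
$$(1-d/k)\,q_k\le\Pr(u_k\ne0,\ u_{k-1}=u_k)\le\Pr\big(u_{k-1}\ne0,\ u_{k-1}\in C(\xi_k)\big)\le(1-\tau)\,q_{k-1}.$$

Put $\kappa=\sqrt{d/(n\tau)}<1$. For $k\ge\kappa n$ we have $d/k\le\kappa\tau$, and so
$$q_k\le\frac{1-\tau}{1-\kappa\tau}\,q_{k-1}\le e^{-\tau(1-\kappa)}q_{k-1}.$$
At least $n(1-\kappa)$ integers lie in $[\kappa n,n]$. Hence
$$q_n\le e^{-n\tau(1-\kappa)^2}=\exp\big(-(\sqrt{n\tau}-\sqrt d)^2\big).$$

If both $v$ and $-v$ project to zero on $C_n$, then $v\perp C_n$. When $C_n\ne\{0\}$, this has probability zero for an independent Gaussian $v$. Thus $\Pr(C_n\ne\{0\})$ is at most twice the last bound, which proves statement 3.

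Finally, suppose that $\mathbb P(r=0)=0$. Positive definiteness of $\mathbb E[wxx^\top]$ gives $L=\mathbb R^d$. Replacing $A$ by the whole space only increases $\nu$, and Steps 2 and 3 remain valid. This gives the stated value of $\tau$. ∎

## E. Proof of Theorem 4.9

We start from a population weight and correct it on the sample, in the manner of survey calibration (Deville and Särndal, 1992).

Put $h(\theta;\xi)=\ell(f(x;\theta),y)$. Take the weight $w$ of (5) with
$$D=|r|+\sup_{\theta\in\Theta}\big(h+\|\nabla h\|+\|\nabla^2h\|\big).$$
Since $wD\le1$, the function $F(\theta)=\mathbb E[w\,h(\theta;\xi)]$ is continuous on $\Theta$ and $C^2$ near $\bar\theta$. By Section A and the first displayed condition of the theorem, $\bar\theta$ is its unique minimizer.

At $\bar\theta$ we have $\nabla^2h=\ell''\nabla f\nabla f^\top-r\nabla^2f$. Conditioning on $x$ and using $\mathbb E[wr\mid x]=0$ gives
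$$\nabla^2F(\bar\theta)=\mathbb E[w\,\ell''\,\nabla f\nabla f^\top].$$
This matrix is positive definite by the second displayed condition.

Let $g=\nabla h(\bar\theta;\xi)$ and $\psi=g/(1+\|g\|)$. Almost surely,
$$\bar g_n=\frac1n\sum_iw(\xi_i)g_i\to0,\qquad H_n=\frac1n\sum_iw(\xi_i)g_i\psi_i^\top\to H=\mathbb E[wg\psi^\top].$$
These matrices are symmetric and positive semidefinite. If $u\in\ker H$, then $w\,u^\top g=0$ almost surely. So $\bar g_n$ and the range of $H_n$ lie in the range of $H$. On that subspace, $H_n$ is eventually invertible with bounded inverse. Hence, for large $n$, there are vectors $\lambda_n\to0$ with $H_n\lambda_n=-\bar g_n$.

Define
$$w_i=\frac1n\,w(\xi_i)\,(1+\psi_i^\top\lambda_n),\qquad F_n(\theta)=\sum_iw_ih(\theta;\xi_i).$$
The weights are eventually nonnegative, and $\nabla F_n(\bar\theta)=\bar g_n+H_n\lambda_n=0$.

Averages of i.i.d. uniformly bounded continuous functions on a compact set converge uniformly, almost surely (Jennrich, 1969). The correction by $\lambda_n$ changes $F_n$ and its Hessian by at most $\|\lambda_n\|$. Thus $F_n\to F$ uniformly on $\Theta$, and $\nabla^2F_n\to\nabla^2F$ uniformly near $\bar\theta$.

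Choose an open ball around $\bar\theta$ on which $\nabla^2F$ is uniformly positive definite. For large $n$, the function $F_n$ is strictly convex on this ball and exceeds $F_n(\bar\theta)$ on its compact complement in $\Theta$. So, almost surely, the weights identify $\bar\theta$ for all large $n$.

In particular, some sample size $m$ admits identifying weights with probability at least $\frac12$. Split the training set into $\lfloor n/m\rfloor$ independent blocks of size $m$, and use any block that succeeds. ∎

## F. Proofs of Theorem 4.10 and Corollary 4.11

The upper bounds use a telescoping argument familiar from online learning (Cesa-Bianchi et al., 1996).

**Lemma F.1.** *Let $C(\xi)$ be closed convex sets that contain $\bar\theta$. Let $\theta_k$ be the minimum-norm point of $\bigcap_{i\le k}C(\xi_i)$, with $\theta_0=0$. Then $\|\theta_k\|\le B$. Moreover, for some deterministic $k\le n$ and an independent sample $\xi$,*
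$$\mathbb E\operatorname{dist}^2(\theta_k,C(\xi))\le\frac{B^2}{n+1}.$$

*Proof.* The norm bound holds because $\bar\theta$ is feasible. Add an independent sample $\xi_{n+1}$. Since $\theta_{k+1}$ is feasible for the $k$th problem, $\langle\theta_k,\theta_{k+1}-\theta_k\rangle\ge0$. Therefore
$$\|\theta_{k+1}\|^2-\|\theta_k\|^2\ge\|\theta_{k+1}-\theta_k\|^2\ge\operatorname{dist}^2(\theta_k,C(\xi_{k+1})).$$
Sum over $0\le k\le n$ and take expectations. ∎

**Part (a).** Take $C(\xi)=\{\theta:r\langle\theta-\bar\theta,\phi(x)\rangle\ge0\}$. The constraints are affine, so the Karush–Kuhn–Tucker conditions give
$$\theta_k=\sum_{i\le k}w_ir_i\phi(x_i),\qquad w_i\ge0.$$
We may set $w_i=0$ when $r_i=0$. If $w_i>0$, complementary slackness gives $f(x_i;\theta_k)=\bar f(x_i)$. The displayed identity is therefore the stationarity condition of (1), and $\theta_k\in\mathcal M^B$.

Fix $\theta_k$ and a fresh input $x$, and suppose that $\Delta=f(x;\theta_k)-\bar f(x)$ is nonzero. With conditional probability at least $a(x)$, we have $r\Delta<0$. In that case $\operatorname{dist}(\theta_k,C(\xi))=|\Delta|/\|\phi(x)\|\ge|\Delta|$. Lemma F.1 proves the bound.

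**Part (b).** Put $d=\lceil\alpha(n+1)\rceil$, and let $\phi(x)=x$ be uniform on the standard basis of $\mathbb R^d$. Independently of $x$, let $y=B/(\alpha\sqrt d)$ with probability $\alpha$, and $y=0$ otherwise. The least squares predictor is $\bar\theta=Bd^{-1/2}\mathbf 1$. It has norm $B$, and $a\equiv\alpha$.

The objective (1) separates over coordinates. If no sample has $x_i=e_j$ and $y_i\ne0$, then every $\theta\in\mathcal M$ has $j$th coordinate zero. This event has probability
$$(1-\alpha/d)^n\ge\Big(1-\frac1{n+1}\Big)^n\ge\frac1e.$$
Each such coordinate contributes $B^2/d^2$ to the error. Summing over $j$ gives $B^2/(ed)$.

**Part (c).** For $\eta>0$, take $C(\xi)=\{\theta:h(\theta;\xi)\le h(\bar\theta;\xi)+\eta\}$. The point $\bar\theta$ is strictly feasible. By Slater's condition, there are multipliers $w_i\ge0$ for which $\theta_k$ minimizes
$$\tfrac12\|\theta\|^2+\sum_{i\le k}w_ih(\theta;\xi_i).$$
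Hence $\theta_k\in\mathcal M^B$. The Lipschitz condition gives
$$(h(\theta_k;\xi)-h(\bar\theta;\xi))_+\le\eta+\operatorname{dist}(\theta_k,C(\xi)).$$
For the index $k$ of Lemma F.1, Minkowski's inequality yields
$$\mathbb E\big[(h(\theta_k;\xi)-h(\bar\theta;\xi))_+^2\big]\le\Big(\eta+\frac B{\sqrt{n+1}}\Big)^2.\tag{7}$$
Letting $\eta\to0$ proves the claim. ∎

**Corollary 4.11.** Put $h(\theta;\xi)=\ell(f(x;\theta),y)$. CVaR has the two standard representations (see Rockafellar and Uryasev, 2000)
$$\mathcal R(\theta)=\sup_{0\le q\le1/\beta,\ \mathbb Eq=1}\mathbb E[q\,h(\theta;\xi)]=\min_{0\le t\le M}\Big\{t+\frac1\beta\,\mathbb E(h(\theta;\xi)-t)_+\Big\}.$$
Every admissible $q$ has $\mathbb Eq^2\le1/\beta$. The Cauchy–Schwarz inequality and (7) therefore give
$$\mathbb E\,\mathcal R(\theta_k)\le\mathcal R(\bar\theta)+\frac1{\sqrt\beta}\Big(\eta+\frac B{\sqrt{n+1}}\Big).$$

Let $\hat{\mathcal R}$ be the validation CVaR. Since $\theta_k$ is independent of the validation set, the second representation gives $\mathbb E\hat{\mathcal R}(\theta_k)\le\mathbb E\mathcal R(\theta_k)$.

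Now symmetrize, and apply the contraction inequality first to $(\cdot)_+$ and then to $\ell$. This gives
$$\mathbb E\sup_{\|\theta\|\le B}\big(\mathcal R(\theta)-\hat{\mathcal R}(\theta)\big)\le\frac2\beta\Big(\frac B{\sqrt{n_v}}+\frac M{\sqrt{n_v}}\Big).$$
The two terms bound the Rademacher complexities of the linear class and of the constants $t\in[0,M]$. Combine these estimates with $\hat{\mathcal R}(\hat\theta)\le\hat{\mathcal R}(\theta_k)+\epsilon$, and let $\eta\to0$. ∎

## G. Future Directions

Lemma B.1 proves that a suitable subset exists, but it gives no efficient way to find one for a general risk. The integer $m$ in Theorem 4.9 is not explicit, and singular parameterizations are excluded there. For standard deep networks, oracles (A) and (B) yield global minimizers only when a certificate exists. It would be useful to know for which architectures and data this is typical.
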